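# THE PRICE OF ERROR SQUASHING UNDER LABEL NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Error squashing lets a black-box teacher select data for a learner that makes training errors: the teacher stops once its subset contains every error of the model trained on it. The known guarantees are relative to the size $d^*$ of the smallest such subset. We ask how large $d^*$ is when the labels are noisy, and answer for minimal error learners under bounded noise. Under two conditions on the hypothesis class, the fraction of the data that can be discarded converges to the average gap between the two largest label probabilities. For binary labels this means $d^*\approx 2k$, where $k$ is the number of training errors, and the next term is governed by combinatorial discrepancy. For linear classifiers on $m$ random unit vectors in $\mathbb R^n$, $n\ge3$, we prove $d^*=2k+\Theta(m^{1/2-1/(2n-2)})$. We also give a black-box teacher that, in this setting, comes within $O(\epsilon m)$ of $d^*$ after $O(\epsilon^{-2}\log m)$ trainings, and we show that $\Omega(\epsilon^{-2})$ trainings are necessary for general classes. Finally, we show that a near-optimal subset can teach logistic regression the negation of the true classifier.

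## 1 INTRODUCTION

Data subset selection seeks a small part of a labeled pool that trains as good a model as the whole pool. Black-box machine teaching (Dasgupta et al., 2019; Cicalese et al., 2020) searches for such a part by retraining repeatedly and emphasizing the points that the current model gets wrong. A learner that cannot fit every label needs an extra device, *error squashing*, in which mistakes on selected points are ignored.

The paper *Data Subset Selection via Machine Teaching* (henceforth DSMT) gave this device a theory. It showed that squashing searches for an *error inclusive* set, a subset containing all errors of the model trained on it. It also gave an algorithm that finds one within a logarithmic factor of the optimal size $d^*$, using $O(d^*\log(m/d^*))$ trainings on a pool of size $m$.

That theory leaves the value of $d^*$ open. An error inclusive set contains the $k$ errors of the model trained on the full pool. How many correct points must accompany them? The question also matters for algorithms. At a constant noise rate, $d^*$ is linear in $m$, so a logarithmic approximation promises no saving and the guaranteed number of trainings is linear as well.

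We answer the question by showing that, for binary labels, the best subset is one whose labels look like pure noise to every hypothesis. Independent sampling balances labels only up to fluctuations of order $\sqrt m$. Our main technical result is that deleting correctly labeled points can balance them as well as the hereditary discrepancy bound allows, although the teacher chooses neither the labels nor which noisy points stay.

Our contributions are the following:

- A black-box algorithm whose subset is optimal to first order, with a query bound whose dependence on the accuracy is tight up to logarithmic factors (Theorems 1 and 5).
- The first-order value of $d^*$ for any number of classes (Theorem 2).
- Two-sided discrepancy bounds on $d^*-2k$, which match up to constants for linear classifiers (Theorems 3 and 4).
- A near-optimal subset on which logistic regression learns the opposite classifier (Theorem 6).

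Section 2 fixes the model, Section 3 gives the algorithm, and Section 4 states the remaining results. Sections 5 and 6 cover earlier work and limitations. The longer proofs are in the appendix.

## 2 SETTING

The pool is $\{(x_i,y_i)\}_{i=1}^m$, with labels in a finite set $\mathcal Y$. We identify hypotheses with their predictions on the pool and write $N=|\mathcal H|$. Let $E_h=\{i:h(x_i)\ne y_i\}$.

Following DSMT, a *ranked minimal error learner* maps $S\subset[m]$ to the hypothesis $L(S)\in\mathcal H$ minimizing $|E_h\cap S|$, with ties broken by a fixed ranking. A query reveals the predictions of $L(S)$. Let $h^*=L([m])$ and $k=|E_{h^*}|$. A set $S$ is *error inclusive* if $E_{L(S)}\subset S$, and $d^*$ is the smallest size of such a set. None of our bounds depends on the ranking.

We assume bounded noise (Massart & Nédélec, 2006). Given the inputs, the labels are independent, and there are $h^\circ\in\mathcal H$ and $\gamma>0$ such that
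$$a_i:=\Pr[y_i=h^\circ(x_i)],\qquad b_i:=\max_{y\ne h^\circ(x_i)}\Pr[y_i=y],\qquad a_i-b_i\ge\gamma .$$
The noise may vary from point to point and is unknown to the teacher.

Let $D_h=\{i:h(x_i)\ne h^\circ(x_i)\}$. We use a pool version of the disagreement coefficient (Hanneke, 2007): $\theta$ is the least number at least $1$ such that
$$\Big|\bigcup_{h:\,|D_h|\le s}D_h\Big|\le\theta s\qquad\text{for all }s\ge\ln m .$$

## 3 METHOD

### 3.1 MAIN ALGORITHM

Algorithm 1 trains once on the whole pool and keeps the errors $B$ of the resulting model. It then learns probabilities with which to keep the remaining points $R$.

When a different hypothesis is returned, too few of its errors $W$ in $R$ were selected. If $W$ is small, we keep all of it from then on. Otherwise we raise its probabilities slightly and lower all probabilities to stay within a budget $\hat K$. The sample, train and reweight loop follows DSMT. The small steps and the budget are what let us recover the leading constant.

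---

**Algorithm 1**

**Input:** accuracy $\epsilon$, budget $\hat K\in(0,m]$, threshold $r$

Set $B=E_{L([m])}$, $R=[m]\setminus B$, $F=\emptyset$, $p=0\in\mathbb R^R$, $\mathrm{count}=0$. Repeat:

1. Sample each $i\in R$ independently with probability $q_i=\min(1,p_i+3\epsilon)$. Let $S$ be the union of $B$, $F$ and the sample.
2. Train $h=L(S)$ and set $W=E_h\cap R$. If $W\subset S$, **return** $S$.
3. If $|W|\le r$, add $W$ to $F$ and go to step 1.
4. Set $U=\{i\in W:q_i<1\}$ and add $|U|$ to count. If $\mathrm{count}>\hat K/\epsilon^2$, **return FAILURE**.
5. Set $p_i\leftarrow\max(0,\,p_i+\epsilon\mathbf 1[i\in U]-\lambda)$ for all $i\in R$, with the least $\lambda\ge0$ that makes $\sum_i p_i\le\hat K$.

---

### 3.2 ALGORITHMIC ANALYSIS

**Theorem 1.** *Fix $0<\epsilon\le\gamma/4$ and $\delta\in(0,1)$, and set*
$$\ell=\ln\frac{8mN}{\delta\epsilon^2},\qquad r=\frac{32\ell}{\gamma\epsilon^2},\qquad Q=\frac{150\,\theta\ell}{\gamma^2\epsilon^2}.$$
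*Suppose $m\ge\ell/\epsilon^2$. With probability at least $1-\delta$:*

1. *Algorithm 1 makes at most $Q$ queries.*
2. *Any returned set is error inclusive and has size at most $k+\hat K+4\epsilon m+Q$.*
3. *If $\hat K\ge\sum_i b_i+\epsilon m$, the algorithm does not fail.*

The proof is in Appendix B, and it allows $\hat K$ to depend on the labels. The budget need not be known in advance. Bisection over multiples of $\epsilon m$ finds a successful $\hat K\le\sum_i b_i+2\epsilon m$ in $O(\log(1/\epsilon))$ runs, with $\delta$ divided among the runs.

## 4 THEORY

### 4.1 NOTATION AND A BASIC FACT

We write $p(W)=\sum_{i\in W}p_i$. "With high probability" means with probability tending to $1$ as $m\to\infty$. Constants $C_\gamma$ depend only on $\gamma$.

**Proposition 1.** *If $S$ is error inclusive, then $L(S)=h^*$ and $\min_h|E_h\cap S|=k$.*

*Proof.* Let $g=L(S)$. Then $k\le|E_g|=|E_g\cap S|\le|E_{h^*}\cap S|\le k$. So $g$ and $h^*$ are both optimal on $S$ and both optimal on the pool, and the ranking forces $g=h^*$. $\square$

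This is the case of DSMT's Proposition 2 that we need.

### 4.2 THE FIRST-ORDER TERM

Call $h'$ a *runner-up* if $h'(x_i)\ne h^\circ(x_i)$ and $\Pr[y_i=h'(x_i)]=b_i$ for every $i$.

**Theorem 2.** *Consider a sequence of instances with $\gamma$ fixed and $\theta\ln(mN)=o(m)$, in which $\mathcal H$ contains a runner-up. With high probability,*
$$d^*=m-\sum_{i=1}^m(a_i-b_i)+o(m).$$

The proof is in Appendix C.1. Under these conditions, Algorithm 1 with a tuned budget returns $d^*+O(\epsilon m)$ points.

For example, suppose there are $c$ classes, each label is replaced with probability $\eta<1-1/c$ by a uniformly random wrong one, and $\mathcal H$ is closed under permuting labels. Then a runner-up exists, and the formula gives $d^*\approx\frac{c}{c-1}\eta m$.

### 4.3 THE SECOND-ORDER TERM

For the rest of Section 4, let $\mathcal Y=\{\pm1\}$ and $\mathcal H=-\mathcal H$. Define
$$\mathrm{cor}_S(h)=\sum_{i\in S}y_ih(x_i),\qquad \mathrm{disc}(T)=\min_{\chi\in\{\pm1\}^T}\max_{h\in\mathcal H}\Big|\sum_{i\in T}\chi_ih(x_i)\Big| .$$
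Since $\mathrm{cor}_S(h)=|S|-2|E_h\cap S|$, Proposition 1 gives, for every error inclusive $S$,
$$|S|=2k+\max_{h\in\mathcal H}|\mathrm{cor}_S(h)|.\tag{1}$$
In particular, on an error inclusive set of size $(2+o(1))k$, every hypothesis has training error $1/2\pm o(1)$.

Call $G\subset[m]$ a *$t$-fold teaching set* if every $h$ has $D_h\subset G$ or $|D_h\cap G|\ge t$. Let $\tau(t)$ be the smallest size of one. This quantity does not depend on the noise, and $\tau(1)$ is the usual teaching number of $h^\circ$.

**Theorem 3.** *Suppose $\mathrm{disc}(T)\le A|T|^\alpha$ for all $T\subset[m]$, where $0<\alpha\le1/2$. With probability at least $1-\delta$,*
$$2k+\min_{|T|\ge2k}\mathrm{disc}(T)\;\le\; d^*\;\le\;2k+t+\tau(t),\qquad t=C_\gamma\big(\alpha^{-3}Am^\alpha+\ln(N/\delta)\big).$$

The lower bound follows from (1), and the upper bound is proved in Appendix D. For $m\ge8$, every class satisfies the assumption with $\alpha=1/\ln m$ and $A=\max_T\mathrm{disc}(T)$. Thus $t$ can always be taken to be the hereditary discrepancy times $O(\log^3m)$, plus $O(\ln(N/\delta))$.

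For linear classifiers there is no logarithmic loss. In the *linear model*:

- The inputs are i.i.d. on the unit sphere of $\mathbb R^n$, $n\ge3$, with density bounded above and away from zero. Any nondegenerate Gaussian qualifies after normalization.
- The hypotheses are $\mathrm{sign}\langle w,\cdot\rangle$ for $w$ orthogonal to no $x_i$, and $h^\circ$ has a fixed unit normal $w^\circ$.
- The label of $x$ is flipped with probability $\eta(x)\le(1-\gamma)/2$, and $\bar\eta=\mathbb E\,\eta(x)>0$.

**Theorem 4.** *In the linear model, with high probability, $k=(\bar\eta+o(1))m$, $\theta=O(1)$, and*
$$d^*=2k+\Theta\Big(m^{\frac12-\frac1{2(n-1)}}\Big).$$
*The constants depend only on $n$, $\gamma$, $\bar\eta$ and the density bounds.*

The proof is in Appendix E. Here $\ln N=O(\log m)$. For fixed $\epsilon$, Algorithm 1 with $\hat K=k+2\epsilon m$ therefore returns $(1+O(\epsilon))d^*$ points after $O(\epsilon^{-2}\log m)$ queries, with high probability.

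### 4.4 A QUERY LOWER BOUND

For general classes, the exponent of $\epsilon$ in Theorem 1 cannot be improved.

**Theorem 5.** *Fix $M\ge1$. There are random instances with $\gamma=1/2$, $N\le2M+6$ and, with high probability, $\theta\le3$, on which the following holds. For any teacher making at most $M$ queries, the probability of returning an error inclusive set of size at most $d^*+m/(12\sqrt{M+2})$ tends to $0$ as $m\to\infty$.*

The proof is in Appendix C.2.

### 4.5 TRANSFER TO ANOTHER LEARNER

DSMT observed that a subset selected for one architecture is sometimes no better than a random subset for another. Equation (1) suggests one way this can happen: the signal left in a near-optimal subset is so weak that a small bias can outweigh it. This can occur even between two linear learners.

**Theorem 6.** *Take the linear model with uniform inputs and a constant flip probability $\eta\in(0,1/2)$, and fix $\epsilon>0$. There is a random subset $S$ that, with high probability, is error inclusive and has size at most $d^*+\epsilon m$, and on which the normalized logistic regression weights converge in probability to $-w^\circ$. On the full pool they converge to $w^\circ$.*

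Logistic regression here has no intercept or penalty. Its test error tends to $\eta$ when trained on the pool and to $1-\eta$ when trained on $S$. The minimal error learner returns the same model on both. The proof is in Appendix E.4.

## 5 RELATED WORK

Black-box teaching is due to Dasgupta et al. (2019) and Cicalese et al. (2020). Error inclusivity and the guarantees quoted in Section 1 are due to DSMT. Their lower bounds concern worst-case instances and do not conflict with Theorem 1, which uses the noise model and $\theta$. Liu & Zhu (2016) study teaching linear learners with synthetic examples. Without a noise model, tolerant Helly theorems (Montejano & Oliveros, 2011) give a subset on which every linear classifier still makes $k$ errors. Its size is bounded by a polynomial in $k$ whose degree grows with the dimension.

Thinning data until the labels are balanced is a known idea. It underlies local case-control sampling (Fithian & Hastie, 2014), and a density of twice the error rate appears in Holenstein's (2005) sharp form of the hard-core lemma of Impagliazzo (1995). Our projected update is close in spirit to Barak et al. (2009), and Lu et al. (2011) prove an $\epsilon^{-2}$ query bound for hard-core constructions. That literature asks for approximate balance. An error inclusive set must also contain every error and reproduce the exact minimizer.

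The exponent in Theorem 4 is the classical one for halfspace discrepancy (Alexander, 1990; Matoušek, 1995). Our lower bound uses a power series argument of the kind in Bilyk & Brauchart (2025). Discrepancy is also a standard route to coresets (Karnin & Liberty, 2019), where the algorithm chooses the signs. In our problem the labels fix the signs and all flipped points must stay. Lemma 5 handles this restriction, using the disambiguation method of Alon et al. (2021).

## 6 DISCUSSION

Under binary label noise, error squashing requires about one correct point per error, and a black-box teacher can get close to this rate. The cost comes from the stopping rule. A minimal error learner already returns $h^*$ when trained on the points that $h^*$ classifies correctly, an observation used in agnostic sample compression (David et al., 2016).

Our results concern exact error minimization with the Bayes classifier in the class. We ran no experiments and make no claim about neural networks. Algorithm 1 attains the first-order term, and the number of queries needed to attain the second-order term remains open.

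## A APPENDIX OVERVIEW

Appendix B analyzes the algorithm, and Appendix C proves Theorems 2 and 5. Appendix D proves the discrepancy upper bound, and Appendix E treats linear classifiers. We use the following published results.

- **Hoeffding's inequality.** A sum of $s$ independent variables, each in an interval of length $2$, exceeds its mean by more than $\sqrt{2s\ell}$ with probability at most $e^{-\ell}$. For intervals of length $1$ the deviation is $\sqrt{s\ell/2}$.
- **Rounding** (Lovász et al., 1986). Suppose every column submatrix $M'$ of a matrix $M$ has a sign vector $\chi$ with $\|M'\chi\|_\infty\le\Delta$. Then every vector $p$ with entries in $[0,1]$ has a $0/1$ vector $z$ with $\|M(p-z)\|_\infty\le\Delta$.
- **Discrepancy** (Matoušek, 1995). If a set system has $O(s^v)$ traces on every set of $s$ points, with $v>1$ fixed, then its restriction to any $s$ points has discrepancy $O(s^{1/2-1/(2v)})$.
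- **Relative approximation** (Li et al., 2001). For a class of finite VC dimension there is a constant $C$ such that, with high probability, every member of probability $P\ge C\ln m/m$ contains between $Pm/2$ and $2Pm$ of $m$ i.i.d. points.

## B PROOF OF THEOREM 1

### B.1 HIGH PROBABILITY EVENT

In an iteration that does not stop, $W$ contains a point outside $S$. That point either joins $F$ or belongs to $U$. So there are always at most $m+\hat K/\epsilon^2+1\le3m/\epsilon^2$ iterations.

Define $p_i^\circ=(b_i/a_i)\mathbf 1[y_i=h^\circ(x_i)]$. Then $\mathbb E\,p_i^\circ=b_i$ and $0\le p_i^\circ\le1-\gamma$. Write $W_h=E_h\cap R$. Consider the following inequalities, for every $h$ and every iteration:
$$|E_h|-|E_{h^\circ}|\ge\gamma|D_h|-\sqrt{2\ell|D_h|}\ge\frac{\gamma|D_h|}2-\frac\ell\gamma,\tag{2}$$
$$\sum_{i\in D_h}\big(\mathbf 1[y_i=h(x_i)]-p_i^\circ\big)\le\sqrt{2\ell|D_h|},\tag{3}$$
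$$p^\circ([m])\le\sum_ib_i+\epsilon m,\tag{4}$$
$$|S\cap W_h|\ge q(W_h)-\sqrt{\ell|W_h|/2},\qquad |S|\le k+|F|+q(R)+\epsilon m.\tag{5}$$
By Hoeffding's inequality each fails with probability at most $e^{-\ell}$. For (5), we condition on the labels and on earlier iterations. There are at most $2N+1+3(N+1)m/\epsilon^2\le8mN/\epsilon^2$ inequalities, so all hold with probability at least $1-\delta$. We assume that they do.

Since $|E_{h^*}|\le|E_{h^\circ}|$ and $|W_h|\ge|E_h|-k\ge|E_h|-|E_{h^\circ}|$, inequality (2) gives
$$|D_{h^*}|\le\frac{2\ell}{\gamma^2},\qquad |D_h|\le\frac{2|W_h|}\gamma+\frac{2\ell}{\gamma^2}\le\frac{3\max(|W_h|,r)}\gamma.\tag{6}$$
Also $W_h\subset D_h\cup D_{h^*}$. By the definition of $\theta$,
$$\Big|\bigcup_{h:\,|W_h|\le s}W_h\Big|\le\frac{3\theta s}\gamma\qquad\text{for all }s\ge r.\tag{7}$$

### B.2 PROGRESS IN ONE ITERATION

**Lemma 1.** *If $|W_h|>r$, then $|B\setminus E_h|\le p^\circ(W_h)+\epsilon|W_h|$.*

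*Proof.* The contribution of a point $i\notin D_{h^*}$ to $|B\setminus E_h|-p^\circ(W_h)$ equals its contribution to the left side of (3). For $i\in D_{h^*}$ the two contributions differ by at most $2$. By (3) and (6),
$$|B\setminus E_h|-p^\circ(W_h)\le\sqrt{6\ell|W_h|/\gamma}+4\ell/\gamma^2 .$$
Each term on the right is at most $\epsilon|W_h|/2$, because $|W_h|>r$ and $\epsilon\le\gamma/4$. $\square$

**Lemma 2.** *Whenever step 4 is reached, $|U|\ge\gamma|W|/2$ and $p^\circ(U)-p(U)\ge\epsilon|U|$.*

*Proof.* The returned $h$ makes no more errors on $S$ than $h^*$ does, so $|S\cap W|\le|B\setminus E_h|$. Lemma 1 and (5) give
$$q(W)\le p^\circ(W)+2\epsilon|W|.\tag{8}$$
Hence $|W\setminus U|\le q(W)\le(1-\gamma/2)|W|$, which is the first claim.

Every $i\in W\setminus U$ has $q_i=1\ge p_i^\circ+2\epsilon$, so (8) remains true with $U$ in place of $W$. Substituting $q(U)=p(U)+3\epsilon|U|$ gives the second claim. $\square$

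We now prove part 3 of the theorem. By (4), the restriction of $p^\circ$ to $R$ lies in $\{p\ge0:\sum_ip_i\le\hat K\}$. Step 5 is the Euclidean projection of $p+\epsilon\mathbf 1_U$ onto this convex set. By Lemma 2, its output $p'$ satisfies
$$\|p'-p^\circ\|^2\le\|p-p^\circ\|^2-2\epsilon\big(p^\circ(U)-p(U)\big)+\epsilon^2|U|\le\|p-p^\circ\|^2-\epsilon^2|U|.$$
This also applies to the update that would follow a failing test in step 4. The initial squared distance is at most $\hat K$, so count never exceeds $\hat K/\epsilon^2$.

### B.3 NUMBER OF QUERIES AND SIZE OF THE RETURNED SUBSET

Here $\hat K$ is arbitrary. By (7), $|F|\le3\theta r/\gamma=96\theta\ell/(\gamma\epsilon)^2$. This also bounds the number of iterations that end in step 3.

**Lemma 3.** *Each point belongs to $U$ in at most $2/\epsilon^2$ executions of step 5.*

*Proof.* Only coordinates below $1-3\epsilon$ are raised, so $p_i\le1$ always. If $\lambda>0$, the new vector sums to $\hat K$ and so has at least $\hat K$ positive coordinates. The projection lowered each of these by exactly $\lambda$, and it removed at most $\epsilon|U|$ in total. Thus $\lambda\le\epsilon|U|/\hat K$.

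By the test in step 4, the values of $\lambda$ sum to at most $1/\epsilon$. A coordinate raised $j$ times therefore satisfies $j\epsilon-1/\epsilon\le1$. $\square$

Fix $s\ge r$ and consider the executions of step 5 with $s<|W|\le2s$. By (7), their sets $U$ lie in a common set of size at most $6\theta s/\gamma$. By Lemma 2, each has size at least $\gamma s/2$. Lemma 3 then bounds the number of these executions by $24\theta/(\gamma\epsilon)^2$.

At most $\log_2m\le2\ell$ values $s=r,2r,4r,\dots$ are needed. Including the first and last queries, the total is at most $2+144\theta\ell/(\gamma\epsilon)^2\le Q$. This proves part 1.

A returned set contains $B\cup W\supset E_h$, so it is error inclusive. Its size is bounded by (5), using $q(R)\le\hat K+3\epsilon m$ and $|F|\le Q$. This proves part 2. $\square$

## C FIRST-ORDER SIZE AND QUERY LOWER BOUND

### C.1 PROOF OF THEOREM 2

Apply Theorem 1 with $\epsilon$ fixed, $\delta=1/m$ and $\hat K=\sum_ib_i+\epsilon m$. Then $Q=o(m)$, and (6) gives $|D_{h^*}|=o(m)$. Hence, with high probability,
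$$k=|E_{h^\circ}|+o(m)=\sum_i(1-a_i)+o(m),\qquad d^*\le k+\sum_ib_i+5\epsilon m+o(m).$$
Since $\epsilon$ is arbitrary, the upper bound follows.

For the lower bound, let $S$ be error inclusive and let $h'\in\mathcal H$ be a runner-up. By Proposition 1, $S$ contains at least $k$ points of $E_{h'}$, and it contains $E_{h^*}\setminus E_{h'}$. The latter set includes every $i\notin D_{h^*}$ with $y_i=h'(x_i)$. With high probability there are at least $\sum_ib_i-o(m)$ such points. So $|S|\ge k+\sum_ib_i-o(m)$. $\square$

### C.2 PROOF OF THEOREM 5

Let $J\le M+2$ be the least odd integer above $M$. Let $x_i=i$ and $h^\circ\equiv+1$. Draw a hidden matrix $(z_{ij})\in\{\pm1\}^{m\times J}$ uniformly, put $h_j(i)=z_{ij}$, and let $\mathcal H=\{\pm h^\circ,\pm h_1,\dots,\pm h_J\}$, ranked in the listed order. Flip label $i$ with probability $1/4$ if $\sum_jz_{ij}<0$, and never otherwise.

Let $\rho=\mathbb E|\sum_jz_{1j}|/J$, the correlation of one entry with the majority of its row. Khintchine's inequality gives $\rho\ge1/\sqrt{2J}$. With high probability:

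- every $h\ne h^\circ$ has $|D_h|\ge m/3$, so $\theta\le3$;
- $h^*=h^\circ$ and $k=m/8+o(m)$;
- $d^*=m/4+o(m)$, by Theorem 2;
- each $D_{h_j}$ contains $(1+\rho)m/16+o(m)$ flipped points.

Fix the teacher's random bits. Also fix one of the finitely many sequences of at most $M$ hypothesis names. Feeding the teacher the corresponding predictions produces a set $S$ that depends only on the labels and the named columns. Some column $j$ is not named.

Condition on the labels and all other columns. The entries of column $j$ remain independent. Since $\Pr[y_i=+1\mid z]$ is nondecreasing in $z_{ij}$, each point with $y_i=+1$ has $z_{ij}=-1$ with conditional probability at most $1/2$. Let $S^+$ be the unflipped points of $S$. By Hoeffding's inequality, with high probability,
$$|S^+\cap D_{h_j}|\le|S^+|/2+o(m).$$
A union bound over the sequences makes this hold for the teacher's actual output and some $j$.

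If $S$ is error inclusive, it contains all flipped points, and $h_j$ does not beat $h^\circ$ on $S$. So $|S^+\cap D_{h_j}|\ge(1+\rho)m/16-o(m)$. Therefore
$$|S|=k+|S^+|\ge d^*+\rho m/8-o(m).$$
Finally, $\rho/8\ge1/(8\sqrt{2(M+2)})>1/(12\sqrt{M+2})$. $\square$

## D DISCREPANCY UPPER BOUND

### D.1 PARTIAL SIGN PATTERNS

A family $\mathcal P\subset\{+,-,*\}^m$ *shatters* $T$ if every pattern in $\{+,-\}^T$ occurs on $T$. The next lemma is the argument of Alon et al. (2021), with the dependence on $m/v$ made explicit.

**Lemma 4.** *Let $0<v\le m$, and suppose $\mathcal P$ shatters no set of size greater than $v$. There is a family $\mathcal Z$ of subsets of $[m]$ with $\ln|\mathcal Z|\le2v\ln^2(em/v)$ such that, for each member of $\mathcal P$, some $Z\in\mathcal Z$ contains all its $+$ coordinates and none of its $-$ coordinates.*

*Proof.* Let $\mathrm{sh}(\mathcal Q)$ count the sets shattered by $\mathcal Q$, and let $\mathcal Q_{i\pm}$ be the members with sign $\pm$ at $i$. A set shattered by either subfamily omits $i$. If both shatter $T$, then $\mathcal Q$ also shatters $T\cup\{i\}$. Hence $\mathrm{sh}(\mathcal Q)\ge\mathrm{sh}(\mathcal Q_{i+})+\mathrm{sh}(\mathcal Q_{i-})$.

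Given a target in $\mathcal P$, start from $\mathcal Q=\mathcal P$ and scan $i=1,\dots,m$. Predict the sign whose subfamily shatters more sets, choosing $+$ on ties. If the target has the opposite sign, correct the prediction and replace $\mathcal Q$ by the subfamily with that sign. Let $Z$ be the set of resulting $+$ coordinates.

Each correction at least halves $\mathrm{sh}(\mathcal Q)$, and the target stays in $\mathcal Q$. Since $\mathrm{sh}(\mathcal P)\le(em/v)^v$, there are at most $u=v\log_2(em/v)$ corrections. Their positions determine $Z$. As $u\ge v$, there are at most $(em/v)^u$ choices of positions. $\square$

### D.2 BALANCING BY DELETING CORRECT LABELS

**Lemma 5.** *Under the assumption of Theorem 3, fix $P\subset[m]$. With probability at least $1-\delta$, there is a set $S'\subset P$ containing every flipped point of $P$ such that*
$$\max_h|\mathrm{cor}_{S'}(h)|\le C_\gamma\big(\alpha^{-3}Am^\alpha+\ln(1/\delta)\big).$$

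*Proof.* Let $P^-$ and $P^+$ be the flipped and unflipped points of $P$. Let $\mathcal F\subset[-1,1]^m$ be the convex hull of the vectors $(h(x_i)h^\circ(x_i))_i$. It is symmetric and contains all constant vectors with value in $[-1,1]$. Changing the sign of a coordinate does not affect discrepancy, so every $T$ has signs $\chi$ with
$$\Big|\sum_{i\in T}\chi_if_i\Big|\le A|T|^\alpha\qquad\text{for all }f\in\mathcal F.\tag{9}$$
Singletons show that $A\ge1$.

*Step 1: duality and rounding.* Write $f_i^+=\max(f_i,0)$. By the minimax theorem,
$$\min_{p\in[0,1]^{P^+}}\max_{f\in\mathcal F}\Big(\sum_{P^-}f_i-\sum_{P^+}p_if_i\Big)\le V:=\max_{f\in\mathcal F}\Big(\sum_{P^-}f_i^+-\sum_{P^+}f_i^+\Big).$$
By the symmetry of $\mathcal F$, the optimal $p$ also bounds the absolute value of the expression on the left by $V$. Round $p$ using (9), and let $S'$ consist of $P^-$ and the points rounded to $1$. Then $\max_h|\mathrm{cor}_{S'}(h)|\le V+Am^\alpha$. It remains to bound $V$.

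*Step 2: counting level sets.* Put $\beta=1-\gamma/4$. For $j\ge1$, associate with $f\in\mathcal F$ the pattern that is $+$ where $f_i\ge\beta^j$, is $-$ where $f_i\le\beta^{j+1}$, and is $*$ elsewhere.

Suppose these patterns shatter $T$. Take $\chi$ from (9), take $f$ with pattern $\chi$ on $T$, and let $c=(\beta^j+\beta^{j+1})/2$. Applying (9) to $f$ and to the constant $c$,
$$\frac{\gamma\beta^j}8|T|\le\sum_{i\in T}\chi_i(f_i-c)\le2A|T|^\alpha .$$
Set $\sigma=16Am^{\alpha-1}/\gamma$ and $\xi_j=\ln(\beta^j/\sigma)$. The last display gives $(|T|/m)^{1-\alpha}\le e^{-\xi_j}$. When $\xi_j\ge0$, it follows that $|T|\le me^{-(1+\alpha)\xi_j}$, and Lemma 4 gives a family $\mathcal Z_j$ with
$$\ln|\mathcal Z_j|\le2me^{-(1+\alpha)\xi_j}(1+2\xi_j)^2 .$$
When $\xi_j<0$, let $\mathcal Z_j$ contain all subsets of $[m]$. In both cases $\mathcal Z_j$ does not depend on the labels, and every $f\in\mathcal F$ has some $Z_j\in\mathcal Z_j$ with
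$$\{i:f_i\ge\beta^j\}\subset Z_j\subset\{i:f_i>\beta^{j+1}\}.\tag{10}$$

Let $\omega_j=\beta^{j-1}-\beta^j$, so that $\sum_{j\ge1}\omega_j=1$ and $\omega_j\le\beta^j=\sigma e^{\xi_j}$. The indices with $\xi_j<0$ have total weight at most $2\sigma$. Consecutive values of $\xi_j$ differ by at least $\gamma/4$. Therefore
$$\sum_j\omega_j\ln|\mathcal Z_j|\le2\sigma m+2\sigma m\sum_{j:\,\xi_j\ge0}e^{-\alpha\xi_j}(1+2\xi_j)^2\le C_\gamma\alpha^{-3}Am^\alpha.\tag{11}$$

*Step 3: using the noise.* Summing the geometric weights in (10) gives
$$\beta^2\sum_j\omega_j\mathbf 1[i\in Z_j]\le f_i^+\le\sum_j\omega_j\mathbf 1[i\in Z_j].$$
Define $X_i=1$ on $P^-$ and $X_i=-\beta^2$ on $P^+$. Then
$$V\le\sum_j\omega_j\max_{Z\in\mathcal Z_j}X(Z\cap P).$$
The $X_i$ are independent and lie in $[-1,1]$. Since $\beta^2\ge1-\gamma/2$, each has mean at most $-\gamma/2$. Hoeffding's lemma gives $\mathbb E\,e^{\gamma X_i}\le1$, so $\Pr[X(Z\cap P)>u]\le e^{-\gamma u}$ for each fixed $Z$.

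By a union bound, with probability at least $1-\delta$, for every $j\ge1$,
$$\max_{Z\in\mathcal Z_j}X(Z\cap P)\le\gamma^{-1}\big(\ln|\mathcal Z_j|+j+\ln(1/\delta)\big).$$
Now apply (11) and $\sum_jj\omega_j=4/\gamma$. $\square$

### D.3 FROM BALANCE TO ERROR INCLUSIVITY

**Lemma 6.** *Fix a $t$-fold teaching set $G$ and $\ell>0$. With probability at least $1-Ne^{-\ell}$, every $S\supset G\cup E_{h^\circ}$ with*
$$\max_h|\mathrm{cor}_{S\setminus G}(h)|<\gamma t/2-\ell/\gamma$$
*is error inclusive and has $D_{L(S)}\subset G$.*

*Proof.* As in (2), with the stated probability every $h$ satisfies
$$|E_h\cap G|-|E_{h^\circ}\cap G|\ge\gamma|D_h\cap G|/2-\ell/\gamma .$$
If $D_h\not\subset G$, the right side is at least $\gamma t/2-\ell/\gamma$. On $S\setminus G$, the corresponding difference in errors equals
$$\tfrac12\big(\mathrm{cor}_{S\setminus G}(h^\circ)-\mathrm{cor}_{S\setminus G}(h)\big)>-(\gamma t/2-\ell/\gamma).$$
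So such an $h$ is strictly worse than $h^\circ$ on $S$. Hence $D_{L(S)}\subset G$, and $E_{L(S)}\subset E_{h^\circ}\cup G\subset S$. $\square$

*Proof of Theorem 3.* Let $\Delta$ be the bound of Lemma 5 with failure probability $\delta/2$. Put $\ell=\ln(2N/\delta)$, and choose the constant in the theorem so that $t\ge4\Delta/\gamma+2\ell/\gamma^2$.

Take a $t$-fold teaching set $G$ of size $\tau(t)$, and apply Lemma 5 to $P=[m]\setminus G$. By Lemma 6, $S=G\cup S'$ is error inclusive, and $L(S)=h^*$ agrees with $h^\circ$ outside $G$. In particular $|E_{h^\circ}\setminus G|\le k$. Therefore
$$|S'|=2|E_{h^\circ}\setminus G|+\mathrm{cor}_{S'}(h^\circ)\le2k+\Delta\le2k+t.\qquad\square$$

## E LINEAR CLASSIFIERS

Let $\alpha=\frac12-\frac1{2(n-1)}$. Linear classifiers induce $O(s^{n-1})$ patterns on $s$ points, so $\ln N=O(\log m)$. Conditioning on the inputs and using (2) with $\ell=\ln(mN)$ gives $|D_{h^*}|=O(\log m)$ with high probability. Hence $k=(\bar\eta+o(1))m$.

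### E.1 BANDS ARE TEACHING SETS

Let $G_\phi=\{i:|\langle w^\circ,x_i\rangle|\le\sin\phi\}$.

**Lemma 7.** *There are constants $c_1,C_1>0$ such that, with high probability, for every $\phi\in[C_1\ln m/m,\pi/2]$ the set $G_\phi$ has at most $C_1\phi m$ points and is a $c_1\phi m$-fold teaching set.*

*Proof.* The *wedge* of $w$ is $\{x:\langle w,x\rangle\langle w^\circ,x\rangle<0\}$. If $w$ is at angle $\phi$ from $w^\circ$, its wedge and the band defining $G_\phi$ both have probability $\Theta(\phi)$. These sets form a class of finite VC dimension. By relative approximation, each contains $\Theta(\phi m)$ pool points, uniformly over the stated range.

If $w$ is at angle at most $\phi$ from $w^\circ$, its wedge lies in the band. Otherwise, let $w'$ be at angle exactly $\phi$ on a shortest arc from $w^\circ$ to $w$. The wedge of $w'$ lies in both the band and the wedge of $w$, and it contains $\Omega(\phi m)$ points. $\square$

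### E.2 UPPER BOUND IN THEOREM 4

Lemma 7 and the trivial bound $\tau(t)\le m$ give $\tau(t)=O(t+\log m)$. An $(s+1)$-fold teaching set contains every $D_h$ of size at most $s$, so $\theta=O(1)$.

Apply Matoušek's theorem to the sets $\{i:h(x_i)=+1\}$, which are closed under complement. This gives $\mathrm{disc}(T)=O(|T|^\alpha)$ for all $T$. Theorem 3 with $\delta=1/m$ then yields $d^*\le2k+O(m^\alpha)$.

### E.3 LOWER BOUND IN THEOREM 4

For a fixed unit vector $x$ and a uniform unit vector $x'$,
$$\mathbb E\langle x,x'\rangle^{2J}=\prod_{j=0}^{J-1}\frac{2j+1}{2j+n}=O(J^{-(n-1)/2}).$$
The input density is bounded above, so we can choose an integer $J=\Theta(m^{2/(n-1)})$ for which $\mathbb E\langle x,x_1\rangle^{2J}\le\nu:=\bar\eta/(4m)$ for every unit $x$.

Let $\Phi=\sum_{i\ne i'}\langle x_i,x_{i'}\rangle^{2J}$. Its mean is at most $\bar\eta m/4$. Terms with no common index are independent, so its variance is $O(m^2\nu+m^3\nu^2)=O(m)$. By Chebyshev's inequality, $\Phi\le k$ with high probability.

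Now take any $T$ with $|T|\ge2k$ and any signs $\chi$. For a uniform unit vector $w$,
$$\mathbb E\big[\mathrm{sign}\langle w,x\rangle\,\mathrm{sign}\langle w,x'\rangle\big]=\frac2\pi\arcsin\langle x,x'\rangle=\frac2\pi\sum_{j\ge0}c_j\langle x,x'\rangle^{2j+1},$$
where $c_j=\binom{2j}{j}4^{-j}/(2j+1)=\Theta((j+1)^{-3/2})$. Consequently,
$$\mathbb E\Big(\sum_{i\in T}\chi_i\,\mathrm{sign}\langle w,x_i\rangle\Big)^2=\frac2\pi\sum_{j\ge0}c_j\Big\|\sum_{i\in T}\chi_ix_i^{\otimes(2j+1)}\Big\|^2 .$$
Every term is nonnegative. For $j\ge J$, the squared norm is at least $|T|-\Phi\ge k$. The expectation is therefore $\Omega(kJ^{-1/2})=\Omega(m^{2\alpha})$.

Thus $\mathrm{disc}(T)=\Omega(m^\alpha)$ for all such $T$ simultaneously, and (1) gives $d^*\ge2k+\Omega(m^\alpha)$. $\square$

### E.4 PROOF OF THEOREM 6

Let $\gamma=1-2\eta$. Fix a small constant $\phi>0$ such that $\zeta:=c_1\gamma\phi/4<\eta$. Let $S$ contain $G_\phi$ and all flipped points. Include each other point independently with probability $(\eta-\zeta)/(1-\eta)$.

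With high probability $|S|\le2\eta m+O(\phi m)$. Since $d^*\ge2k=2\eta m-o(m)$, the size bound holds for small enough $\phi$.

Given $x_i$ outside the band, the mean of $y_ih^\circ(x_i)\mathbf 1[i\in S]$ is $-\zeta$. Hoeffding's inequality and a union bound give $\max_h|\mathrm{cor}_{S\setminus G_\phi}(h)|\le\zeta m+o(m)$ with high probability. Apply Lemmas 6 and 7 with $t=c_1\phi m$ and $\ell=\ln(mN)$. Since $\gamma t/2=2\zeta m$, the set $S$ is error inclusive with high probability.

Consider the population loss
$$\Lambda(w)=\mathbb E\big[\mathbf 1[1\in S]\ln(1+e^{-y_1\langle w,x_1\rangle})\big].$$
At every input, each label occurs and is kept with probability at least $\eta-\zeta>0$. So $\Lambda$ is strictly convex and coercive. It is invariant under orthogonal maps fixing $w^\circ$, so its unique minimizer is a multiple of $w^\circ$.

Write $u=|\langle w^\circ,x_1\rangle|$. Twice the derivative of $\Lambda$ at $0$ in direction $w^\circ$ equals
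$$\zeta\,\mathbb E\big[u\mathbf 1[u>\sin\phi]\big]-\gamma\,\mathbb E\big[u\mathbf 1[u\le\sin\phi]\big]=\Omega(\phi)-O(\phi^2).$$
This is positive for small $\phi$, so the minimizer is a negative multiple of $w^\circ$.

The empirical loss on $S$, divided by $m$, converges pointwise to $\Lambda$ by the law of large numbers. By convexity the convergence is uniform on compact sets, and the empirical minimizers converge to the minimizer of $\Lambda$. On the full pool the same argument applies with derivative $-\gamma\,\mathbb E[u]/2<0$, and the limit is a positive multiple of $w^\circ$. $\square$
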